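\documentclass[preprint,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\half}{\tfrac12}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\begin{document}

\title{Evolution of the equal split under local competition and rare migration, and how much empathy it takes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the ultimatum game a rational proposer offers almost nothing, whereas people often offer half. We study the Moran process for the full continuous game in $M$ groups of fixed size. Offspring migrate with probability $v$ and mutate with probability $u$, and a fraction $\alpha$ of mutants are empathetic, meaning that they offer what they demand. Fitness is positive, and the intensity of selection is fixed but need not be weak. For global migration we prove that stationary offers and demands converge to exactly $1/2$, whatever $\alpha$ is, if $v\to0$, $u/v\to0$ and $Mu/v\to\infty$. For large enough $M$, this extends to biased or local mutation and to sparse migration networks with strong enough expansion. In the limit of rare mutation, empathy becomes decisive. On every connected symmetric network with $v\le M^{-2/3}$, the equal split is selected if $\alpha M^{2/3}\to\infty$, while the mean offer stays below $1/2$ by a fixed margin if $\alpha M^{2/3}\to0$. In the same limit, for linear fitness and any fixed $0<v<1$, every fixed $\alpha>0$ gives an explicit asymptotic lower bound on offers and demands, equal to $(1-v)/2$ for groups of two.
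\end{abstract}

\maketitle

\section{Introduction}

The ultimatum game has two players and one prize. The proposer names a share for the responder, who either takes it or destroys the prize. A responder who cares only about money takes any positive share, so the proposer should concede almost nothing. In the laboratory, however, small shares are often refused and half is a common offer~\cite{guth,camerer}. Dozens of evolutionary models have been built to account for this~\cite{debove}.

The proposed explanations include reputation~\cite{nps}, noise~\cite{gbs,rand}, spite~\cite{huck,forber} and spatial structure~\cite{pns,iranzo11,szolnoki}. Reputation gives the proposer information that an anonymous game withholds. The predictions of the noise models are driven mainly by bias in the mutations~\cite{akdeniz}, a real concern when a uniformly drawn mutant already offers one half on average. Population structure needs neither ingredient. Huck and Oechssler proved that small groups can sustain the rejection of unfair offers in a simplified game~\cite{huck}. For continuous strategies, Page, Nowak and Sigmund obtained nearly fair outcomes from simulations and from invasion calculations for two strategies~\cite{pns}. Later lattice simulations found that the winning strategy approaches the equal split as the strategy grid is refined~\cite{szolnoki}. We know of no proof that population structure concentrates the stationary distribution of the continuous game on the equal split.

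Another explanation is empathy, the rule of offering what one demands. Imposing this rule, even on a small part of the population, leads to fair offers~\cite{pn01,pn02}. It is not itself selected in the well-mixed model of Ref.~\cite{pn02}, but it does appear in simulations of small groups and networks~\cite{iranzo12}. Zhang, Liu and Li combined empathy with group structure by making a fraction $\alpha$ of all mutants empathetic~\cite{zll}. They computed the mean offer for $\alpha=1$ to first order in the intensity of selection. For strong selection, their numerical results show that the effect of $\alpha$ depends on the mutation probability.

Here we ask when selection in groups produces the equal split exactly, and how much empathy this requires. We adopt the game and the mutation rule of Ref.~\cite{zll}, but we let a newborn compete for a place in the group where it settles. With rare migration and recurrent mutation, we prove that the equal split is selected on well-connected networks without any empathy. With rare migration and rare mutation, empathy is needed, and its threshold is $\alpha\asymp M^{-2/3}$ for $M$ groups. We also obtain a lower bound on offers when mutation is rare but migration is not. None of these results uses weak selection or a discretized strategy space.

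\section{Model}

There are $M\ge2$ groups of $n\ge2$ players, and $N=Mn$. A strategy $s=(p,q)\in[0,1]^2$ consists of an offer $p$ and a demand $q$. Any two members of a group play once in each role, so $s$ earns
\begin{equation}
a(s,t)=(1-p)\,\ind\{p\ge q'\}+p'\,\ind\{p'\ge q\}
\end{equation}
against $t=(p',q')$. A player with total payoff $P$ has fitness $F(P)$. On $[0,2(n-1)]$ we assume that $F$ is smooth, $F>0$, $F'>0$ and $\log F$ is concave. This covers $F=1-\omega+\omega P$ for every $0<\omega<1$, and $F=e^{\omega P}$ for every $\omega>0$.

Each player reproduces at a rate equal to its fitness. An offspring born in group $i$ stays there with probability $1-v$ and moves to group $j$ with probability $vm_{ij}$, where $0<v<1$. It then replaces a uniformly chosen member of the group in which it has settled. This local competition is the essential difference from Ref.~\cite{zll}, where the player who dies is drawn from the whole population and group sizes fluctuate.

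The migration matrix $(m_{ij})$ is symmetric, stochastic and irreducible, with zero diagonal. Let $\lambda$ be its operator norm on vectors whose entries sum to zero. Global migration, $m_{ij}=1/(M-1)$, has $\lambda=1/(M-1)$.

With probability $u>0$ the offspring of an $s$-player draws a new strategy from a law $Q(s,\cdot)$. Otherwise it inherits $s$. The rule of Ref.~\cite{zll} is $Q(s,\cdot)=\mu_\alpha$, where
\begin{equation}
\mu_\alpha=\alpha\cdot(\text{uniform law on }\{p=q\})+(1-\alpha)\cdot(\text{uniform law on }[0,1]^2).
\end{equation}
More generally, we allow any $Q$ for which there are an integer $k\ge1$ and $c_0>0$ such that
\begin{equation}\label{minor}
Q^k(s,\cdot)\ge c_0\,\mu_\alpha\qquad\text{for all }s .
\end{equation}
With $\alpha=0$, this includes every mutation density that is bounded below, however much it favors low offers. It also includes local mutation, uniform on the part of the square within a fixed distance of the parent.

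By Eq.~(\ref{minor}) the process satisfies Doeblin's condition, since in unit time every position can be renewed by $k$ successive mutations. It therefore converges to a unique stationary distribution. We write $\nu$ for the stationary law of the strategy of a randomly chosen player. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$, $F$, $k$ and $c_0$, and may change from line to line.

\section{Results}

We begin with the process at a positive mutation probability, where arbitrarily many strategies may coexist. All proofs are in the Appendix.

\begin{theorem}\label{t1}
Put $\sigma=u/v$ if $k=1$, and $\sigma=vu^k$ if $k\ge2$. Let $\alpha\in[0,1]$, and suppose that $\varepsilon>0$ satisfies
\begin{equation}\label{cond}
v\le\varepsilon,\qquad u\le\varepsilon v,\qquad
\sigma(\alpha\varepsilon+\varepsilon^2)\ge\frac1M+\frac{\lambda^2}{\varepsilon}.
\end{equation}
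Then, for every $\delta>0$,
\begin{equation}\label{tail}
\nu\big(|p-\half|+|q-\half|>\delta\big)\le C\sqrt{\varepsilon/\delta}.
\end{equation}
In particular, $\int(|p-\half|+|q-\half|)\,d\nu\le C\sqrt\varepsilon$.
\end{theorem}

For global migration and $Q=\mu_\alpha$, the choice $\varepsilon=\max\{v,\,u/v,\,3\sqrt{v/(Mu)}\}$ gives
\begin{equation}
\int\big(|p-\half|+|q-\half|\big)\,d\nu\le C\left(v+\frac uv+\sqrt{\frac v{Mu}}\right)^{1/2},
\end{equation}
uniformly in $\alpha$. When the right-hand side is small, almost every player is almost exactly fair. In particular $p\approx q$ evolves even if $\alpha=0$. The value $1/2$ is not inherited from the mutation law, since it is the same for every $Q$ satisfying Eq.~(\ref{minor}). Nor must the network be dense. Large random regular graphs of degree $d$ have $\lambda=O(d^{-1/2})$~\cite{friedman}, so any given accuracy is reached with bounded degree. The requirement $u\ll v$ cannot be dropped, because for $Q=\mu_\alpha$ one always has $\nu(p<1/4)\ge cu/(u+v)$.

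The mechanism is as follows. When $u$ and $v$ are small, most groups hold a single strategy, and groups convert one another through migrants. What one strategy gains in this way the other loses, so the groups play a zero-sum game. Consider two strategies that accept their own offers. If they accept each other, the lower offer wins. If the one with the higher offer $p$ rejects the other, it earns $1-p$ against its opponent's $p$, and so wins exactly when $p<1/2$. Offers below one half thus lose to rejection, and offers above one half lose to undercutting. The dominance relation has cycles, so comparing pairs is not enough. The proof shows that $\nu$ is an almost optimal mixed strategy of the zero-sum game, and that every such mixture is close to $(\half,\half)$.

We next take $Q=\mu_\alpha$ and pass to the limit of rare mutation, in which each mutant is lost or fixed before the next appears~\cite{fi,in}. Let $\Psi(t,s)$ be the probability that one $t$-player, placed at random, takes over a population of $s$-players. The resident strategy jumps from $s$ to $t$ at rate $\Psi(t,s)\mu_\alpha(dt)$. We write $\pi$ for the stationary law of this jump process.

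\begin{theorem}\label{t2}
Let $M\to\infty$, with $\alpha$, $v$ and the migration matrix allowed to depend on $M$.

(a) If $(v+M^{-2/3})/\alpha\to0$, then $\pi$ converges weakly to the point mass at $(\half,\half)$.

(b) If $v\le M^{-2/3}$ and $\alpha M^{2/3}\to0$, then $\limsup\pi(|p-\half|\le\eta)\le C\sqrt\eta$ for every $\eta>0$, and $\limsup\int p\,d\pi\le\half-c$.
\end{theorem}

No condition on $\lambda$ appears, so the circle and the square lattice are included. A vanishing fraction of empathetic mutants therefore decides whether the equal split receives all of the limiting probability or none of it.

The exponent has a simple explanation. An empathetic resident at $(\half-d,\half-d)$ cannot be undercut. It yields to fairer empathetic mutants at a rate of order $\alpha d^2$. It yields to non-empathetic mutants, which can then be undercut, at a rate of order $d^3$ by selection and $M^{-2}$ by drift. There is a range of $d$ with $\alpha d^2\gg d^3+M^{-2}$ exactly when $\alpha\gg M^{-2/3}$.

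Finally, we drop the assumption that migration is rare. Let $F=1-\omega+\omega P$ and $F_*=F(n-1)$. For $z\in[0,1]$ put $f_j=F_*-\omega z(n-j)$ and $f'_j=F_*-\omega(1-z)j$. Starting from $\gamma_0=0$, define $\gamma_1,\dots,\gamma_{n-1}$ by
\begin{equation}\label{rec}
(1-v)f_j\gamma_j=\Big[(1-v)f'_j+\frac{vnF_*}{n-j}\Big]\gamma_{j-1}+\omega\big[zn-(1-v)j\big].
\end{equation}
We have $\gamma_{n-1}\le0$ at $z=(1-v)/n$ and $\gamma_{n-1}\ge0$ at $z=(1-v)(n-1)/n$. Let $\theta$ be the largest zero of $\gamma_{n-1}$ in the closed interval between these points.

\begin{theorem}\label{t3}
Fix $n\ge2$, $\omega,v\in(0,1)$, $\alpha\in(0,1]$ and $\eta>0$. There is a constant $C$, depending only on these, such that for all $M$ and all migration matrices
\begin{equation}
\pi\big(\min(p,q)<\theta-\eta\big)\le CM^{-\alpha}.
\end{equation}
Moreover $\theta=(1-v)/2$ for $n=2$, and $\theta\to1/2$ as $v\to0$ for every $n$.
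\end{theorem}

For example, if players live in pairs and one offspring in five migrates, then any fixed $\alpha>0$ asymptotically secures offers and demands of at least $40\%$.

\section{Discussions and Conclusions}

We have given conditions under which selection alone produces the equal split in the anonymous ultimatum game. The driving force is that local competition rewards relative payoff, an old idea~\cite{schaffer} that has been applied to bargaining before~\cite{huck,pns}. The advantage of the higher of two empathetic strategies below one half is also known~\cite{pn01}. The new step is to pass from such pairwise comparisons to the stationary distribution on the whole strategy square. Theorem~\ref{t1} does this without relying on mutation bias~\cite{akdeniz}. For our model, it also proves the spontaneous appearance of $p\approx q$ that has been seen in simulations of related models~\cite{iranzo11,iranzo12,szolnoki}.

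As in Ref.~\cite{zll}, the role of empathy depends on the supply of mutants. When many variants are present at once, demanding players are at hand whenever offers slip, and empathy is dispensable. When mutants come one at a time, a gap between offer and demand is exploited before it can be closed. Empathetic mutants have no such gap, and a fraction much larger than $M^{-2/3}$ is enough if migration is correspondingly rare.

The results have limits. They concern groups of fixed size, so they do not apply to the fluctuating groups of Ref.~\cite{zll}. The constants are not uniform in the group size or the intensity of selection. Theorem~\ref{t1} gives no information about lattices, where $\lambda$ is close to $1$. We have also not treated the intermediate regime in which $Mu/v$ is positive and bounded.

\section*{Appendix}

\subsection{The game between groups}

Consider an isolated group without mutation, with $j$ players of type $s$ and $n-j$ of type $t$. Their fitnesses are
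\[
f_s(j)=F\big((j-1)a(s,s)+(n-j)a(s,t)\big),\quad f_t(j)=F\big(ja(t,s)+(n-1-j)a(t,t)\big).
\]
A single $s$-player takes over with probability $\rho(s,t)=\big[\sum_{l=0}^{n-1}\prod_{j=1}^l f_t(j)/f_s(j)\big]^{-1}$~\cite{nowak04}. Define
\[
r(s,t)=nf_s(n)\rho(s,t),\qquad K(s,t)=r(s,t)-r(t,s),\qquad \Delta(s,t)=\log\frac{r(s,t)}{r(t,s)} .
\]
Both $K$ and $\Delta$ are antisymmetric and are smooth functions of the four payoffs. Their ratio lies in $[c,C]$ when they are nonzero. Since $\rho(s,t)/\rho(t,s)=\prod_{j=1}^{n-1}f_s(j)/f_t(j)$,
\[
\Delta(s,t)=H\big(a(s,s),a(s,t)\big)-H\big(a(t,t),a(t,s)\big),
\]
where $H(x,y)=\sum_{j=0}^{n-1}\log F(jx+(n-1-j)y)$. The function $H$ is symmetric and concave, and its partial derivatives lie in $[c,C]$.

Let $A=\{q\le p\}$ and $A_0=\{\frac18\le q\le p\le\frac34,\ p-q\le\frac18\}$. Throughout, $s=(p,q)$ and $t=(p',q')$.

\begin{lemma}\label{l1}
For $s,t\in A$,
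\[
K(s,t)=\begin{cases}\kappa(p)&\text{if }p'<q,\\ -\kappa(p')&\text{if }p<q',\\ \tau(p'-p)&\text{otherwise.}\end{cases}
\]
Here $\kappa$ and $\tau$ are Lipschitz, $\kappa$ is strictly decreasing, and the ratios $\kappa(p)/(\half-p)$ and $\tau(x)/x$ lie in $[c,C]$. For $s\in A$ and $t\notin A$, we have $K(s,t)\ge-C(p-\half)_+$, and $K(s,t)\ge c$ if $s\in A_0$.
\end{lemma}

\emph{Proof.} On $A$ we have $a(s,s)=1$. The pair $(a(s,t),a(t,s))$ is $(1-p,p)$ in the first case and $(1+p'-p,1+p-p')$ in the third. The second case follows by antisymmetry. The bounds follow from those on the derivatives of $H$, and the monotonicity of $\kappa$ from the formula for $\rho$.

If $t\notin A$, then $a(t,t)=0$. When neither offer, only $p$, or only $p'$ is accepted, $\Delta(s,t)$ equals respectively
\begin{gather*}
H(1,0)-H(0,0)\ge c,\qquad H(1,1-p)-H(p,0)\ge c(1-p),\\
H(1,p')-H(1-p',0)\ge cp'\ge cq .
\end{gather*}
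When both are accepted, $x=p-p'$ lies in $(0,p-q]$. Symmetry and concavity then give
\[
\Delta(s,t)=H(1,1-x)-H(1+x,0)\ge H(1,1-x)-H(1,x).
\]
This is at least $-C(x-\half)_+$, and at least $c$ if $x\le\frac18$. \hfill$\square$

\subsection{No class of strategies does well against $\nu$}

The next lemma is a finite-population counterpart of the no-regret property of replicator dynamics~\cite{hsv}. That property is proved with the logarithm of a frequency. We replace the logarithm by a potential that is affine in the value of each group, so that fast fluctuations inside groups contribute no second-order term.

\begin{lemma}\label{l2}
There is a constant $C_1\ge1$ with the following property. Let $v\le\varepsilon$ and $u\le\varepsilon v$. Let $B$ be a set of strategies whose measure $\beta=\mu_\alpha(B)$ satisfies $\sigma\beta\ge C_1(1/M+\lambda^2/\varepsilon)$. If $g(t)\le K(s,t)$ for all $s\in B$ and all $t$, then $\int g\,d\nu\le C\varepsilon$.
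\end{lemma}

\emph{Proof.} We may assume that $|g|\le\sup|K|$ and that $\varepsilon$ is small. Write the generator as
\[
L=(1-u)(1-v)L_0+(1-u)vL_1+uL_2,
\]
where $L_0$ describes local births without mutation, $L_1$ migration without mutation, and $L_2$ births with mutation. Every event changes one group. Under each $L_i$, every group is changed at a rate at most $C$. In the stationary state, $\E L\Phi=0$ for every bounded $\Phi$.

\emph{The potential.} Call a group pure if its members share one strategy, and mixed otherwise. For a group evolving under $L_0$, let $h$ be the probability that it ends pure with a strategy in $B$. Let $T$ be the expected time during which it is mixed and contains a strategy in $B$. Both vanish if the group contains no such strategy, and otherwise $h\ge c$ and $T\le C$. We have $L_0h=0$, while $L_0T$ is $-1$ on mixed groups that meet $B$ and $0$ on all others.

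Let $G$ be the number of mixed groups. Applying stationarity to $\sum_iT_i$, with the whole square in place of $B$, gives
\begin{equation}\label{mixed}
\E G\le C(u+v)M\le C\varepsilon M .
\end{equation}

Put $w=h-DvT$, where the constant $D\ge1$ is chosen below. Until then all constants are independent of $D$, provided that $Dv$ is small. We have $c\le w\le1$ on groups that meet $B$, and $w=0$ on the others. Let $U$ be the set of pure groups with strategy in $B$, and let $J$ be the number of mixed groups that meet $B$. With $W=\sum_iw_i$,
\[
|U|\le W\le|U|+J\le CW .
\]
Define
\[
\Phi=\int_0^1\Big(1-\prod_i(1-yw_i)\Big)\frac{dy}y,\qquad b_i=\int_0^1\prod_{j\ne i}(1-yw_j)\,dy,\qquad b=\frac1{1+W}.
\]
Since $\Phi$ is affine in each $w_i$, we have exactly $L\Phi=\sum_ib_iLw_i$. From $(1-y)^{w}\le1-yw\le e^{-yw}$ we get $b_i\ge b$, and $b_i\le1/(W-1)$ if $W\ge2$. Together with $b_i\le1$, this gives
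\begin{equation}\label{bi}
b\le b_i\le b+6b^2 .
\end{equation}

\emph{Local births.} These contribute at least $DvbJ/2$ to $L\Phi$.

\emph{Migration.} Write $L_1w_i=\sum_jm_{ij}e_{ij}$. Here $e_{ij}$ is the sum, over the players of group $j$, of fitness times the expected change in $w_i$ when that player's offspring settles in group $i$. It is bounded, and it vanishes unless $i$ or $j$ meets $B$. Hence $\sum_i|L_1w_i|\le CW$, and Eq.~(\ref{bi}) gives
\[
\sum_ib_iL_1w_i\ge b\sum_{i,j}m_{ij}e_{ij}-Cb .
\]
If $i$ and $j$ are pure, with strategies $s_i$ and $s_j$, and at least one of them is in $U$, then
\[
e_{ij}+e_{ji}=\ind\{i\in U\}K(s_i,s_j)+\ind\{j\in U\}K(s_j,s_i)+O(Dv).
\]
When both are in $U$, this holds because $h$ does not change and $K$ is antisymmetric. Set $g_j=g(s_j)$ for pure groups and $g_j=-C$ for mixed ones. Then
\begin{align*}
\sum_{i,j}m_{ij}e_{ij}&\ge\sum_{i\in U}\sum_jm_{ij}g_j-CDv|U|-CJ\\
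&\ge|U|\,(\bar g-CG/M)-C\lambda\sqrt{|U|M}-CDv|U|-CJ,
\end{align*}
where $\bar g$ is the average of $g$ over all players. The second line follows by splitting $(g_j)$ into its mean and a vector with zero sum, and applying the Cauchy--Schwarz inequality. Since $0\le1-b|U|\le b(1+J)$,
\begin{equation}\label{mig}
\sum_ib_iL_1w_i\ge\bar g-C\big(Dv+G/M+b+bJ+\lambda\sqrt{bM}\big).
\end{equation}

\emph{Mutation.} At most $CW$ groups can lose value, and $b_i\le7b$. So $\sum_ib_iL_2w_i\ge-C$. If $k=1$, each of the other groups receives a mutant in $B$ at a rate at least $c\beta$, and the bound improves to $c\beta Mb-C$.

\emph{Conclusion.} Choose $D$ so that the contribution of local births outweighs that of the term $bJ$ in Eq.~(\ref{mig}). Take expectations, divide by $(1-u)v$, and use Eq.~(\ref{mixed}) and $\lambda\sqrt{bM}\le\varepsilon+\lambda^2Mb/\varepsilon$. This yields
\begin{equation}\label{regret}
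\int g\,d\nu\le C\varepsilon+\Big[C\Big(\frac1M+\frac{\lambda^2}\varepsilon\Big)-c\,\sigma\beta\,\ind\{k=1\}\Big]M\,\E b .
\end{equation}
If $k=1$, the bracket is nonpositive for large $C_1$.

If $k\ge2$, the bracket is at most $C\sigma\beta\le C\varepsilon u^k\beta$, so it suffices to show that $\E b\le C/(Mu^k\beta)$. Construct the process from independent Poisson streams of candidate local births and candidate immigrations for each group, accepting a candidate with probability equal to the parent's fitness divided by $\max F$. Consider the following event for one group during a unit of time. There is no candidate immigration, and there are exactly $k$ candidate local births. All are accepted and mutate, each newborn is the parent of the next, and the last lies in $B$. Given the initial state, these events are independent between groups, and by Eq.~(\ref{minor}) each has probability at least $x=cu^k\beta$. So the stationary $W$ dominates $cX$, with $X$ binomial with parameters $M$ and $x$. The claim follows from $\E(1+X)^{-1}\le1/(Mx)$. \hfill$\square$

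\subsection{Proof of Theorem~\ref{t1}}

Let $\ell=2C_1\varepsilon$. We may assume that $\ell\le\frac18$, since otherwise the theorem is trivial. For $z\in[\frac14,\half]$, the triangle $B_z=\{z\le q\le p\le z+\ell\}$ lies in $A_0$. It has
\[
\mu_\alpha(B_z)\ge(\alpha\ell+\ell^2)/2\ge C_1(\alpha\varepsilon+\varepsilon^2),
\]
so Lemma~\ref{l2} applies to it. With $c$ as in Lemma~\ref{l1}, define
\[
g_z(t)=\begin{cases}c&\text{if }t\notin A,\\ \kappa(z)&\text{if }q'\le p'<z,\\ \tau(p'-z)&\text{if }q'\le z\le p',\\ \min\{\tau(p'-z),-\kappa(p')\}&\text{if }z<q'\le p'.\end{cases}
\]
Then $K(s,t)\ge g_z(t)-C\ell$ for $s\in B_z$. This is immediate from Lemma~\ref{l1}, except when $t\in A$ and $z\le p'<q$. In that case $K(s,t)=\kappa(p)\ge-C\ell$, while $g_z(t)\le\tau(p'-z)\le C\ell$. Hence
\begin{equation}\label{test}
\int g_z\,d\nu\le C\varepsilon\qquad\text{for all }z\in[\tfrac14,\half].
\end{equation}

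At $z=\half$ the function $g_z$ is nonnegative, and we obtain
\begin{equation}\label{upper}
\nu(A^c)+\int_A(p-\half)_+\,d\nu\le C\varepsilon .
\end{equation}

Next let $Y=\ind_A\,\kappa(p)_+$ and $I(y)=\int\min(Y,y)\,d\nu$, so that $I'(y)=\nu(Y>y)$ almost everywhere. Put $y=\kappa(z)$. Then $\{Y>y\}=A\cap\{p<z\}$. The negative part of $g_z$ is at most $Y\ind\{Y\le y\}$, whose integral is $I(y)-y\nu(Y>y)$. Therefore Eq.~(\ref{test}) gives
\begin{equation}\label{ode}
2y\,\nu(Y>y)+c\int_{\{q\le z\le p\}}(p-z)\,d\nu\le I(y)+C\varepsilon .
\end{equation}
In particular $(I(y)+C\varepsilon)/\sqrt y$ is nonincreasing on $(0,\kappa(\frac14)]$. Since $I(\varepsilon)\le\varepsilon$, the right-hand side of Eq.~(\ref{ode}) is at most $C\sqrt{\varepsilon y}$ for $\varepsilon\le y\le\kappa(\frac14)$.

Let $C\varepsilon\le\delta\le\frac14$. Using Eq.~(\ref{ode}) at $z=\half-\frac\delta2$ and at $z=\half-\delta$, we get
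\[
\nu\big(q\le p<\half-\tfrac\delta2\big)+\nu\big(q\le\half-\delta,\ p\ge\half-\tfrac\delta2\big)\le C\sqrt{\varepsilon/\delta}.
\]
With Eq.~(\ref{upper}), this shows that $\half-\delta<q\le p\le\half+\delta$ outside a set of $\nu$-measure $C\sqrt{\varepsilon/\delta}$. Enlarging $C$ gives Eq.~(\ref{tail}) for all $\delta$. Integrating over $\delta\in(0,1)$ bounds the mean. \hfill$\square$

For the remark that $u\ll v$ is necessary, take $Q=\mu_\alpha$ and $B=\{p<\frac14\}$. If $X$ groups meet $B$, then $L\sum_ih_i\ge cu(M-X)-C(u+v)X$. Stationarity gives $\E X\ge cMu/(u+v)$, and $\nu(B)\ge\E X/N$.

\subsection{Fixation on a network}

Define $\varphi(x)=(\sum_{j=0}^{M-1}e^{-jx})^{-1}$. For $v\to0$ at fixed $M$, fixation probabilities are known to factor into a within-group term and a term of this form~\cite{hauert,moawad}, as in the isothermal theorem~\cite{lhn}. We need bounds for $v>0$ that are uniform in $M$.

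\begin{lemma}\label{l3}
Let $\chi$ be the difference between the largest and smallest of the four payoffs of $s$ and $t$. If $v$ is smaller than a constant depending on $n$ and $F$, then
\[
c\,\varphi\big(\Delta(t,s)-C\chi v\big)\le\Psi(t,s)\le\varphi\big(\Delta(t,s)+C\chi v\big).
\]
\end{lemma}

\emph{Proof.} Use the notation of Lemma~\ref{l2}, with $u=0$ and $B=\{t\}$. Put $w=h-D\chi vT$, $x=\Delta(t,s)-C_2D\chi v$ and $y=1-e^{-x}$. Let
\begin{equation}\label{Z}
Z=\frac{1-\prod_i(1-yw_i)}y,\qquad\text{so that}\qquad LZ=\prod_j(1-yw_j)\sum_i\frac{Lw_i}{1-yw_i},
\end{equation}
with $Z=\sum_iw_i$ if $y=0$. Local births contribute at least $cD\chi vG$ to the last sum. Migration between $i$ and $j$ contributes $vm_{ij}$ times
\[
\frac{e_{ij}}{1-yw_i}+\frac{e_{ji}}{1-yw_j}.
\]
For pure groups of the same type this is zero. For pure groups of different types it is $r(t,s)-e^xr(s,t)+O(D\chi v)$, which is nonnegative for large $C_2$.

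For any pair of groups the expression is $O(\chi)$, provided that $C_2Dv$ is small. Indeed, it vanishes when all fitnesses are equal, $w$ is the frequency of $t$ and $y=0$, and the actual data are within $O(\chi)$ of this case. So pairs involving a mixed group contribute at least $-C\chi vG$ in total.

For large $D$, therefore, $Z$ is a bounded submartingale. It starts in $[c,1]$, and it ends at $1/\varphi(x)$ on fixation and at $0$ on extinction. Optional stopping gives the lower bound. Reversing the signs of the corrections in $w$ and $x$ gives a supermartingale and the upper bound. \hfill$\square$

The function $\varphi$ is increasing. For $x\ge0$ it satisfies $\max\{1-e^{-x},1/M\}\le\varphi(x)\le x+1/M$ and $\varphi(-x)=e^{-(M-1)x}\varphi(x)$. Put $\delta=C_3(v+M^{-2/3})$ with $C_3\ge1$ large, and assume that $\delta$ is small. Since $e^{-cM\delta}\le CM^{-2}$, Lemmas~\ref{l1} and~\ref{l3} give the following bounds. In the first three, $s,t\in A$.

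\begin{enumerate}
\item[(F1)] Let $p<q'$. Then $\Psi(t,s)\ge c(\half-p')$ if $p'\le\half-\delta$, and $\Psi(t,s)\le CM^{-2}$ if $p'\ge\half+\delta$.
\item[(F2)] Let $p'<q$. Then $\Psi(t,s)\ge c(p-\half)$ if $p\ge\half+\delta$, and $\Psi(t,s)\le CM^{-2}$ if $p\le\half-\delta$.
\item[(F3)] Let both offers be accepted, so that $\chi=2|p-p'|$. Then $\Psi(t,s)\ge c[(p-p')_++1/M]$ if $p'\le p+1/M$. The total rate of such jumps with $p'\ge p$ is at most $C\int_0^1e^{-cMx}(x+1/M)\,dx\le CM^{-2}$.
\item[(F4)] If $s\in A_0$ and $t\notin A$, then $\Psi(t,s)\le CM^{-2}$ and $\Psi(s,t)\ge c$.
\item[(F5)] If $s\in A$, then $\Psi(t,s)\le C[\delta+(p-\half)_++\ind_A(t)(\half-p')_+]$ for every $t$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{t2}}

Stationarity means that
\begin{equation}\label{bal}
\pi(ds)=\frac{\In(s)}{\Out(s)}\,\mu_\alpha(ds),
\end{equation}
where $\In(s)=\int\Psi(s,t)\pi(dt)$ and $\Out(s)=\int\Psi(t,s)\mu_\alpha(dt)\le1$. In particular $\mathcal P(z)=\pi(A\cap\{p<z\})$ is absolutely continuous. Also, the flux into any set equals the flux out of it.

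Let $B_0=\{\frac18\le q\le p\le\frac14\}\subset A_0$. By (F2)--(F4), a resident outside $A$ jumps into $B_0$ at a rate at least $c$. A resident in $A$ with $p\ge\half+\delta$ does so at a rate at least $c(p-\half)$.

(a) Let $z=\half-d$ with $\delta\le d\le\alpha/4$. By (F1), $\In(z,z)\ge cd\,\mathcal P(z)$. The mutants with $z<q'\le p'\le\half+\delta$ have measure at most $C(\alpha d+d^2)$, and by (F5) each replaces $(z,z)$ with probability at most $Cd$. By (F1)--(F4), all other mutants together contribute at most $CM^{-2}\le Cd^3$. Hence
\[
\Out(z,z)\le C(\alpha d^2+d^3)\le C\alpha d^2 .
\]
Keeping only the diagonal part of Eq.~(\ref{bal}), we get $\mathcal P'(z)\ge c\,\mathcal P(z)/d$. Integration gives $\mathcal P(\half-d)\le(\delta/d)^c$. Taking $d=\min(\eta,\alpha/4)$ shows that $\mathcal P(\half-\eta)\to0$ for every $\eta>0$.

Now fix $\eta<\frac14$ and let $A_\eta=A\cap\{p<\half-\frac\eta2\}$, so that $\pi(A_\eta)\to0$. Consider a resident in $A\setminus A_\eta$ with $q<\half-\eta$. By (F3) it jumps into $A_\eta$ at a rate at least $c\eta^2$, through mutants in $A$ with $\half-\eta\le p'\le\half-\frac{3\eta}4$. Residents outside $A$, or with $p>\half+\eta$, jump into $B_0\subset A_\eta$ at a rate at least $c\eta$. The flux out of $A_\eta$ is at most $\pi(A_\eta)$, so all these residents have vanishing probability. Thus $\pi(\half-\eta\le q\le p\le\half+\eta)\to1$.

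(b) Here $\delta\asymp M^{-2/3}$, and we may assume that $\alpha\le\half$. By (F5), the flux out of $A\cap\{p\le\half+\delta\}$ is at most $C\delta$. This set contains $B_0$, so flux balance gives
\begin{equation}\label{gen}
\pi(A^c)+\int_A(p-\half)_+\,d\pi\le C\delta .
\end{equation}

Let $s\in A$ with $d=|p-\half|\le\frac14$. By (F5) and Eq.~(\ref{gen}), $\In(s)\le C(d+\delta)$. We claim that
\[
\Out(s)\ge c\big[(p-q)^2+(d+\delta)^3\big].
\]
By (F3), mutants with $q'\le\frac18$ and $\max(q,\frac18)\le p'\le p+1/M$ contribute at least $c[(p-q)^2+M^{-2}]$. This proves the claim for $d\le2\delta$. If $p<\half-2\delta$, mutants with $p<q'\le p'\le p+d/2$ contribute at least $cd^3$, by (F1). If $p>\half+2\delta$, mutants in $B_0$ contribute at least $cd$. This proves the claim.

Insert these bounds in Eq.~(\ref{bal}) and integrate over $q$. For $\eta\le\frac14$ we find
\[
\pi\big(A\cap\{|p-\half|\le\eta\}\big)\le C\int_0^\eta\Big[\frac1{(x+\delta)^{1/2}}+\frac\alpha{(x+\delta)^2}\Big]dx\le C\Big(\sqrt\eta+\frac\alpha\delta\Big).
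\]
Since $\alpha/\delta\to0$ and $\pi(A^c)\to0$, the first assertion follows. Fix $\eta$ with $C\sqrt\eta\le\half$. By Eq.~(\ref{gen}), $\liminf\pi(p<\half-\eta)\ge\half$ and $\int(p-\half)_+d\pi\to0$. Hence $\limsup\int p\,d\pi\le\half-\frac\eta2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{t3}}

Constants may now depend on $n,\omega,v,\alpha$ and $\eta$, and we may assume that $\eta<\theta$. We describe a contest between a mutant $t$ and a resident $s$ by the list $(a(t,t),a(t,s);a(s,s),a(s,t))$. Let $R(z)$ be the fixation probability in the contest $(1,1-z;1,z)$.

\emph{A criterion for fixation.} In a group with $j$ mutants, let $\Lambda_j$ and $\Lambda'_j$ be the total fitnesses of mutants and residents. For strictly increasing $w$ with $w(0)=0$, put
\[
w^+_j=\tfrac{n-j}n[w(j+1)-w(j)],\qquad w^-_j=\tfrac jn[w(j)-w(j-1)],
\]
with $w^+_n=w^-_0=0$. Let $e(j,l)=\Lambda_jw^+_l-\Lambda'_jw^-_l$ and
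\[
\Gamma(j,l)=(1-v)[e(j,j)+e(l,l)]+v[e(j,l)+e(l,j)].
\]
If group $i$ has $j_i$ mutants, then $L\sum_iw(j_i)=\half\sum_{i,i'}m_{ii'}\Gamma(j_i,j_{i'})$.

Suppose that $\Gamma>0$ except at $(0,0)$ and $(n,n)$, where all its terms vanish. Normalize $w(n)=1$. For a small fixed $y>0$, the weights in Eq.~(\ref{Z}) change each $\Gamma(j,l)$ by $O(y)$, so $Z$ is a submartingale bounded by $1/y$. The fixation probability is then at least $yw(1)$, on every network. The same $w$ and $y$ still work if the $\Lambda_j$ are increased or the $\Lambda'_j$ decreased. It is also enough to have $\Gamma(0,n)\ge0$, with $\Gamma>0$ whenever one of the groups is mixed. Indeed, slightly raising $w(1),\dots,w(n-1)$ then makes $\Gamma(0,n)$ positive.

\emph{Three contests that meet the criterion.}

(i) Consider $(1,1-z;1,z)$, for which $\Lambda_j=jf_j$ and $\Lambda'_j=(n-j)f'_j$. First let $z=\theta$, and take $w(j+1)-w(j)=1+\gamma_j$. Equation~(\ref{rec}) says that $\Gamma(j,0)=0$ for $0<j<n$, and $\gamma_{n-1}=0$ says that $\Gamma(n,0)=0$.

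The last term of Eq.~(\ref{rec}) decreases in $j$. If some $\gamma_j$ were negative, then this term would be negative from the first such $j$ onwards, forcing $\gamma_{n-1}<0$. So all $\gamma_j\ge0$, and $w^+_l+w^-_l\ge1$. Since also $nF_*-\Lambda'_j\ge\Lambda_j$,
\[
X_{jl}:=\Lambda_j(w^+_l-1)+(nF_*-\Lambda'_j)w^-_l\ge0 .
\]
It follows that $\Gamma(j,l)=\Gamma(j,0)+\Gamma(l,0)+v(X_{jl}+X_{lj})\ge0$.

For $z<\theta$ and the same $w$, the inequality is strict whenever one of the groups is mixed. Thus $R(z)\ge c$ for $z\le\theta-\eta/4$. The same bound holds for the more favorable contest $(1,1-z;0,z)$.

(ii) Consider $(1,1+x;1,1-x)$ with $x\ge\eta/4$. Take $w(j)=j$, which gives $\Gamma=0$ when all payoffs are equal. Comparison with $x=0$ shows that $\Gamma(0,n)=0$, and that $\Gamma>0$ whenever one of the groups is mixed.

(iii) Consider $(1,0;0,0)$. With $w(j)=j$ we have $\Gamma\ge0$, with equality only at $(n,n)$ and when $j,l\le1$. Slightly lowering $w(1)$ makes $\Gamma(1,0)$ and $\Gamma(1,1)$ positive.

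\emph{Upper bounds.} Couple two processes through the same candidate births and the same acceptance variables. The mutant set of the first stays inside that of the second, provided that this inclusion always implies two things. Each mutant of the first is at least as fit in the second, and each non-mutant of the second is at least as fit in the first.

As second process, take $N$ initially distinct families, with payoff $1$ within a family and $\half$ between families. Each family dominates a mutant started at the same position in the contest $(1,\half;1,\half)$. Exactly one family survives, so $R(\half)\le1/N$. By (i), which applies to every $z<\theta$, this also shows that $\theta\le\half$.

Now let the resident be $(z,z)$ with $z\le\half$. The coupling bounds the fixation probability of a mutant $(p',q')$ as follows. If $p'\ge z$ and $q'>z$, it is at most $R(\min(p',\half))$. If $p'<z$ and $q'\le z$, it is at most $R(1-z)\le R(\half)$. The remaining contests are $(1,1-x;1,1+x)$ with $x\ge0$, and $(0,0;1,0)$. For these, comparison with a neutral process gives $1/N$. The offer of a mutant is uniformly distributed, so
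\[
\Out(z,z)\le\bar R(z)+\frac1N,\qquad\bar R(z)=\int_z^{1/2}R(x)\,dx .
\]

\emph{Conclusion.} We have $\In(z,z)\ge R(z)\mathcal P(z)$, so Eq.~(\ref{bal}) gives $\mathcal P'\ge\alpha R\,\mathcal P/(\bar R+1/N)$. Integrating from $z$ to $\half$ yields
\[
\mathcal P(z)\le\big(1+N\bar R(z)\big)^{-\alpha}.
\]
By (i), the set $A'=A\cap\{p<\theta-\eta/2\}$ therefore has $\pi(A')\le CM^{-\alpha}$.

Consider a resident outside $A'$ with $\min(p,q)<\theta-\eta$, and an empathetic mutant with offer in $[\theta-\eta,\theta-\frac{3\eta}4]$. If the resident is in $A$, the contest is of type (ii). Otherwise it is of type (i) or (iii). So the resident jumps into $A'$ at a rate at least $c$, and flux balance gives $\pi(\min(p,q)<\theta-\eta)\le C\pi(A')\le CM^{-\alpha}$.

For $n=2$, the equation $\gamma_1=0$ reads $2z=1-v$. At $v=0$ we have $1+\gamma_{n-1}=\prod_{j=1}^{n-1}f'_j/f_j$, which increases strictly in $z$ and equals $1$ at $z=\half$. By continuity, $\theta\to\half$ as $v\to0$. \hfill$\square$

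\end{document}
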